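\documentclass{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage{fullpage}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diag}{diag}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}

\begin{document}

\title{A sharp disorder threshold for two-cluster limit cycles\\ in large balanced neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Barreiro, Kutz and Shlizerman found that a balanced firing-rate network without self-coupling has limit cycles in which the inhibitory cells form two clusters. In simulations they still saw oscillations after adding Gaussian disorder of strength $\epsilon=1$. We determine how much disorder such cycles tolerate as the size $N$ grows, holding fixed the cluster proportions and the ratio of the gain $g$ to the symmetry-breaking gain $g^*$. We construct the cycles for gains between $g^*$ and the Hopf point of the origin. Apart from boundary cases, they are stable exactly when $g/g^*<1.662\ldots$ and each cluster holds more than a third of the inhibitory cells. For each of these stable cycles we find an explicit threshold $\epsilon_c$ of order $N^{-3/2}(\log N)^{-1/2}$. With probability tending to one, the cycle continues stably up to $(1-o(1))\epsilon_c$ and has no continuation to $(1+o(1))\epsilon_c$. Once $\epsilon\ge CN^{-3/2}$, no solution of comparable amplitude and spread stays even approximately in a fixed two-cluster pattern, however the clusters are chosen.
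\end{abstract}

\noindent\textbf{Key words:} balanced networks, cluster states, symmetry, averaging, quenched disorder\\

\noindent\textbf{AMS subject classifications:} 34C14, 34C25, 34C29, 60B20, 92B20

\section{Introduction}

Symmetry is one of the few tools that give exact information about a large nonlinear network. It identifies groups of cells that can synchronize, and so replaces many equations by a few. No biological network is exactly symmetric, however. The value of a symmetric solution therefore depends on how much heterogeneity it survives, and on how that amount changes with the size of the network.

Random firing-rate networks are a natural setting for this question. When the weights have mean zero, they pass from rest to chaos as the gain increases \cite{SCS}. Imposing Dale's Law adds a large, balanced matrix of mean weights \cite{RA}, which is invariant under permutations within each cell type. Barreiro, Kutz and Shlizerman \cite{BKS} showed that this matrix has interesting dynamics of its own once self-coupling is removed. At a gain $g^*$ the inhibitory cells split into two clusters, and the split equilibria then give rise to limit cycles. They noted that a hyperbolic cycle persists for disorder strengths in some interval $[0,\epsilon_0)$, and presented simulations at $N=20$ and $N=200$ with oscillations up to $\epsilon=1$. Parker and Barreiro \cite{PB} later analyzed the stability of the split equilibria, located their Hopf bifurcations, and followed the cycles numerically. To our knowledge, no estimate of $\epsilon_0$ has been given.

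In this paper we find $\epsilon_0$ to leading order, including the constant, when $N\to\infty$ with $g/g^*$ and the cluster proportions fixed. Theorem \ref{thm:cycles} constructs the cycles for gains up to the Hopf point of the origin and decides their stability. Theorem \ref{thm:threshold} shows that the stable ones have $\epsilon_0$ of order $N^{-3/2}(\log N)^{-1/2}$. One might hope to do much better by choosing the clusters after seeing the disorder, or by accepting approximate clusters and aperiodic motion. Theorem \ref{thm:melt} shows that, for fixed clusters and solutions of comparable amplitude and spread, these concessions gain at most a factor of order $\sqrt{\log N}$. The persistence proposed in \cite{BKS} thus cannot be made uniform in $N$ for these cycles.

\section{Mathematical Model}

We use the balanced network of \cite{BKS} without self-coupling:
\begin{equation}\label{eq:model}
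\dot x=-x+G\tanh(gx),\qquad \sqrt N\,G=H+\epsilon A .
\end{equation}
The set $I$ of inhibitory cells has size $n$, and the set $E$ of excitatory cells has size $\alpha n$, so $N=(1+\alpha)n$. Both $H$ and $A$ have zero diagonal. For $i\ne j$, $H_{ij}=\mu_E$ if $j\in E$ and $H_{ij}=-\alpha\mu_E$ if $j\in I$. The off-diagonal entries of $A$ are independent centered Gaussians, with variance $\sigma_E^2$ or $\sigma_I^2$ according to the type of $j$. We fix $\alpha>1$ and $\mu_E,\sigma_E,\sigma_I>0$, and let $n\to\infty$ through values for which all population sizes are integers.

At $\epsilon=0$, the origin has a symmetry-breaking bifurcation at $g^*=\sqrt N/(\alpha\mu_E)$ and a Hopf bifurcation at $2\alpha g^*/(\alpha-1)$ \cite{BKS}. We fix $a=g/g^*$ and put
\[
y=gx,\quad \phi=\tanh,\quad b=\frac a\alpha,\quad \delta=n^{-1/2},\quad
B=\frac{A}{\sigma_I\sqrt n},\quad \theta=\frac{a\sigma_I}{\alpha\mu_E}\,n^{3/2}\epsilon .
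\]
With $\av{\cdot}_E$ and $\av{\cdot}_I$ denoting population means, \eqref{eq:model} becomes
\[
\dot y_i=-y_i+D_i\phi(y_i)+an\bigl(\av{\phi(y)}_E-\av{\phi(y)}_I\bigr)+\theta\delta^2(B\phi(y))_i,
\]
where $D_i=-b$ on $E$ and $D_i=a$ on $I$.

We write $\av{u,v}=n^{-1}\sum u_iv_i$ and $\|u\|^2=\av{u,u}$. The Euclidean and maximum norms satisfy $|u|_\infty\le|u|_2=\|u\|/\delta$. Products of vectors are entrywise. A vector on one population is extended by zero when $B$ acts on it, and an equation for one population uses only the corresponding rows. Positive constants $c,C$ may change from line to line but never depend on $n$, $\epsilon$ or $B$. ``With high probability'' means with probability tending to one. An $N\times N$ standard Gaussian matrix has norm at most $3\sqrt N$ with high probability \cite[Theorem II.13]{DS}. Hence $\|B\|\le L$ with high probability, for a constant $L$, and we work on this event.

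Decompose the state as
\[
y=m\one+\delta\xi,\qquad \xi=w\ \text{ on }E,\qquad \xi=d\one+z\ \text{ on }I,\qquad \av w_E=\av z_I=0 .
\]
Let a prime denote $\delta\,d/dt$, and let $P$ subtract the mean of the population in question. The exact equations are
\begin{equation}\label{eq:exact}
\begin{aligned}
m'&=a\delta^{-1}\bigl(\av{\phi(y)}_E-\av{\phi(y)}_I\bigr)-\delta\bigl(m+b\av{\phi(y)}_E\bigr)+\theta\delta^3\av{B\phi(y)}_E,\\
d'&=-\delta d+a\av{\phi(y)}_I+b\av{\phi(y)}_E+\theta\delta^2\bigl(\av{B\phi(y)}_I-\av{B\phi(y)}_E\bigr),\\
w'&=-\delta w+P\bigl(-b\phi(y)+\theta\delta^2B\phi(y)\bigr),\\
z'&=-\delta z+P\bigl(a\phi(y)+\theta\delta^2B\phi(y)\bigr).
\end{aligned}
\end{equation}

A division of $I$ into nonempty clusters $I_+,I_-$ of sizes $pn$ and $(1-p)n$ defines a \emph{pattern} $\chi\in\R^I$. It equals $\chi_+=\sqrt{(1-p)/p}$ on $I_+$ and $\chi_-=-\sqrt{p/(1-p)}$ on $I_-$. Then
\[
\av{\one,\chi}=0,\qquad \|\chi\|=1,\qquad \chi^2=\one+\kappa\chi,\qquad \kappa=\frac{1-2p}{\sqrt{p(1-p)}} .
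\]
In particular $\av{\chi^3}_I=\kappa$ and $\av{\chi^4}_I=1+\kappa^2$. When $s=\av{\chi,z}$ is positive, we write
\[
z=s\zeta,\qquad \zeta=\chi+u,\qquad u\perp\one,\chi .
\]
Thus $s$ measures the separation of the clusters, and $u$ measures their spread relative to that separation. Differentiating gives
\[
u'=s^{-1}\Pi_uz',\qquad \Pi_uW=W-\av{\one,W}\one-\av{\chi,W}\zeta .
\]
The map $\Pi_u$ annihilates $\one$ and $\zeta$.

\subsection{Some preliminary analysis: the fast oscillation}

Let $\phi_j$ be the $j$-th derivative of $\tanh$ at $m$, so that $\phi_2=-2\phi_0\phi_1$ and $\phi_3=4\phi_1-6\phi_1^2$. As $\delta\to0$, the first two equations of \eqref{eq:exact} become
\begin{equation}\label{eq:fast}
m'=-a\phi_1d,\qquad d'=(a+b)\phi_0 .
\end{equation}
Introduce polar coordinates by
\[
\sinh m=r\cos\vartheta,\qquad d=\sqrt{(a+b)/a}\;r\sin\vartheta .
\]
Then \eqref{eq:fast} reads $r'=0$, $\vartheta'=\omega/\cosh m$, with $\omega=\sqrt{a(a+b)}$. Let $T(r)$ be the period of this motion, and let a bar denote the time average over one period. Put $k^2=r^2/(1+r^2)$, and let $\mathsf K,\mathsf E$ be the complete elliptic integrals of modulus $k$. Since $\cosh^2m=(1+r^2)(1-k^2\sin^2\vartheta)$ and $\int_0^{\pi/2}(1-k^2\sin^2\vartheta)^{-3/2}d\vartheta=\mathsf E/(1-k^2)$,
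\begin{equation}\label{eq:elliptic}
\overline{\phi_1}=(1-k^2)\,\mathsf K/\mathsf E,\qquad \overline{\phi_1^2}=1-k^2 .
\end{equation}
Finally, with $\lambda=(a-b-1)/2$, define
\[
\rho(m)=m\coth m\,\cosh^2m-\lambda\bigl(\cosh^2m+m\coth m\bigr),\qquad
V(r)=\overline{\phi_0^2\rho}\,\Big/\,\overline{\phi_0^2}.
\]

\begin{Lemma}\label{lem:averages}
Let $1<a\le2\alpha/(\alpha-1)$. For $r>0$ we have $\partial_r\overline{\phi_1}<0$, $V>0$ and $\partial_rV>0$. There is a unique $r_*>0$ with $a\overline{\phi_1}=1$. Set $s_*=\sqrt{V(r_*)/a}$ and
\begin{equation}\label{eq:Lambda}
\Lambda=-\frac a6s_*^2\,\overline{\phi_3}\,\Big|_{r=r_*}=V(r_*)\left(\frac1{1+r_*^2}-\frac2{3a}\right).
\end{equation}
Then $\Lambda$ has the sign of $a_c-a$. Here $a_c=2/(3(1-k_c^2))=1.662\ldots$, where $k_c^2\approx0.599$ is determined by $2\mathsf K=3\mathsf E$.
\end{Lemma}

\begin{proof}
We have $\overline{\phi_1}=\int(1+r^2\cos^2\vartheta)^{-1/2}d\vartheta\big/\int(1+r^2\cos^2\vartheta)^{1/2}d\vartheta$. This has negative derivative and decreases from $1$ to $0$, which gives $r_*$.

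In this proof write $x=\sinh m$ and $j=m\coth m-1$. The function $j$ increases with $|x|$, and $0\le j\le x^2$. The assumption on $a$ says that $\rho(0)=1-2\lambda\ge0$. Also
\[
\tilde\rho:=\rho-\rho(0)=jx^2+(1-\lambda)(x^2+j),
\]
so that $x\,\partial_x\tilde\rho\ge2jx^2+2(1-\lambda)x^2\ge\tilde\rho>0$ for $x\ne0$. In particular $V>0$. Now $V=\mathbb E_r\rho$, where $\mathbb E_r$ averages over $\vartheta$ with the weight $x^2/\sqrt{1+x^2}$. Applying $r\partial_r=x\partial_x$ to the logarithm of this weight gives $2-\phi_0^2$. Therefore
\[
r\,\partial_rV=\mathbb E_r[x\,\partial_x\tilde\rho]-\mathrm{Cov}_r(\tilde\rho,\phi_0^2)\ge\mathbb E_r[\tilde\rho\,(1-\phi_0^2)]>0 .
\]
By \eqref{eq:elliptic}, $\Lambda=V(r_*)(1-k^2)(1-2\mathsf K/(3\mathsf E))$, which gives \eqref{eq:Lambda}. The claim about its sign follows because $\mathsf K/\mathsf E$ increases from $1$ to $\infty$ with $k$, and $r_*$ increases with $a$.
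\end{proof}

\subsection{The return map}

We next compute the return map of the full network to the section $\vartheta=0$. The error bounds must be uniform in the dimension. Fix $p$, write $X=(r,s,w,u)$, and let
\[
v=\av{z^2}_I-\av{w^2}_E=s^2(1+\|u\|^2)-\av{w^2}_E .
\]
Derivatives $D$ with respect to $X$ are measured in the operator norm induced by $\|\cdot\|$. Call a scalar or vector function $R(X)$ \emph{negligible} if
\[
\|R\|\le C\delta,\qquad |R|_\infty+\|DR\|\le C(\delta+\theta).
\]

\begin{Lemma}\label{lem:map}
Fix $M>1$. There is $\theta_0>0$ such that, for $0\le\theta\le\theta_0$ and large $n$, the return map is defined on the set $r,s\in[1/M,M]$, $|w|_\infty,|u|_\infty\le M$. It is given by
\begin{equation}\label{eq:map}
\begin{aligned}
r&\mapsto r+\delta\bigl[Tr^{-1}\,\overline{\phi_0^2}\,(av-V(r))+R_1\bigr],\\
s&\mapsto s+\delta\bigl[T(a\overline{\phi_1}-1)s+R_2\bigr],\\
w&\mapsto w+\delta\bigl[-T(1+b\overline{\phi_1})w+R_3\bigr],\\
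u&\mapsto u+\delta^3\Bigl[T\,\Pi_u\Bigl(\frac a6s^2\overline{\phi_3}\,\zeta^3+\theta\overline{\phi_1}\,B(\zeta+w/s)\Bigr)+R_4\Bigr],
\end{aligned}
\end{equation}
where $R_1,\dots,R_4$ are negligible.
\end{Lemma}

\begin{proof}
\emph{Step 1: the terms that occur.} Call a vector \emph{local} if its $i$-th entry is a fixed smooth function of $(\delta,\vartheta,r,s)$ and of $w_i$ (on $E$) or $(\chi_i,u_i)$ (on $I$). A \emph{tame scalar} is a fixed smooth function of $(\delta,\vartheta,r,s)$ and of finitely many products $\av{W_1,W_2}$ and $\av{W_1,\theta BW_2}$ of local vectors. A \emph{tame vector} is a finite sum of tame scalars times $W$ or $\theta BW$, with $W$ local. The derivative of a local vector with respect to $(w,u)$ is diagonal. So on a slightly larger domain than the stated one, every tame $W$ satisfies
\begin{equation}\label{eq:tame}
\begin{gathered}
\|W\|+\|DW\|\le C,\qquad |W|_\infty\le C(1+\theta/\delta),\qquad \|DW(X)-DW(\tilde X)\|\le C|X-\tilde X|_\infty,\\
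|W(X)-W(\tilde X)|_\infty\le C|X-\tilde X|_\infty+C(\theta/\delta)\|X-\tilde X\| .
\end{gathered}
\end{equation}
In particular $\delta W$ is negligible.

Write $[\delta^j]$ for $\delta^j$ times a tame function. Taylor's formula in \eqref{eq:exact} gives
\begin{equation}\label{eq:taylor}
\begin{aligned}
m'&=-a\phi_1d+\delta\bigl(-m-b\phi_0+a\phi_0\phi_1(d^2+v)\bigr)+[\delta^2],\\
d'&=(a+b)\phi_0+\delta(a\phi_1-1)d+[\delta^2],\\
s'&=\delta(a\phi_1-1)s+[\delta^2],\qquad w'=-\delta(1+b\phi_1)w+[\delta^2],\\
u'&=\delta^2\,\Pi_u\Bigl(\frac a2s\phi_2\zeta^2+\frac\theta s\phi_0B\one\Bigr)
+\delta^3d\;\Pi_u\Bigl(\frac a2s\phi_3\zeta^2+\frac\theta s\phi_1B\one_I\Bigr)\\
&\qquad+\delta^3\,\Pi_u\Bigl(\frac a6s^2\phi_3\zeta^3+\theta\phi_1B(\zeta+w/s)\Bigr)+[\delta^4].
\end{aligned}
\end{equation}
The displayed terms of $(m',d')$ are odd in $(m,d)$. Hence $r'=[\delta]$ and $\vartheta'=\omega/\cosh m+[\delta]$, and the order-$\delta$ coefficients of $r',\vartheta',s',w'$ are $\pi$-periodic in $\vartheta$.

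\emph{Step 2: freezing the slow variables.} Use $\vartheta\in[0,2\pi]$ as the independent variable. Then $dX/d\vartheta=[\delta]$, so \eqref{eq:tame} and Gronwall's inequality give
\[
\|X(\vartheta)-X(0)\|+\|DX(\vartheta)-\mathrm{Id}\|\le C\delta,\qquad |X(\vartheta)-X(0)|_\infty\le C(\delta+\theta).
\]
For small $\theta_0$ the solution stays in the larger domain. By \eqref{eq:tame}, $W(\vartheta,X(\vartheta))-W(\vartheta,X(0))$ is negligible for every tame $W$. Since $du/d\vartheta=[\delta^2]$, the bounds for the component $u$ have an extra factor $\delta$. So if $W$ depends on $u$ alone, this difference is $\delta$ times a negligible function.

\emph{Step 3: the components $r,s,w$.} The formulas for $s$ and $w$ follow by freezing $X$ and integrating. For $r$, put $Q=(a+b-1)\sinh m\cosh m+(a-b-1)m$. From $r^2=\sinh^2m+ad^2/(a+b)$ and \eqref{eq:taylor},
\[
(r^2)'=\delta\Bigl(2av\phi_0^2-2m\sinh m\cosh m-2b\sinh^2m+\frac a{a+b}\,\phi_1d^2\,\partial_mQ\Bigr)+[\delta^2].
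\]
Along \eqref{eq:fast} we have $(Qd)'=(a+b)\phi_0Q-a\phi_1d^2\partial_mQ$. The last term in the bracket therefore has the same average as $\phi_0Q$. The whole bracket averages to $2\,\overline{\phi_0^2(av-\rho)}$, as required.

\emph{Step 4: the component $u$.} Freeze $X$ in the terms of order $\delta^3$ in $du/d\vartheta$. The last line of \eqref{eq:taylor} gives the main term in \eqref{eq:map}. The other terms of this order change sign under $\vartheta\mapsto\vartheta+\pi$ and integrate to zero. They are the term with the factor $d$, and the product of the $\delta^2$ term with the first correction to $1/\vartheta'$.

The term of order $\delta^2$ is a sum of two expressions $\delta^2\gamma(\vartheta,Y)W(u)$. Here $Y=(r,s)$, $W$ is tame, and $\gamma$ is a smooth scalar that depends on $\vartheta$ as an odd function of $\cos\vartheta$. By Step 2 we may freeze $u$. It remains to show that $\int_0^{2\pi}\gamma(\vartheta,Y(\vartheta))\,d\vartheta$ is $\delta$ times a negligible function.

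Up to errors of that size, $Y(\vartheta)=Y(0)+\delta Y_1(\vartheta)$, where $Y_1$ is the integral from $0$ to $\vartheta$ of a $\pi$-periodic function. Thus $Y_1(\vartheta+\pi)=Y_1(\vartheta)+Y_1(\pi)$. To the same accuracy the integral equals
\[
\int_0^{2\pi}\bigl(\gamma+\delta\,\partial_Y\gamma\cdot Y_1\bigr)\,d\vartheta=-\delta\Bigl(\int_0^\pi\partial_Y\gamma\,d\vartheta\Bigr)\cdot Y_1(\pi)=0,
\]
with $\gamma$ evaluated at $Y(0)$. Both equalities use oddness in $\cos\vartheta$.
\end{proof}

\section{Two-cluster cycles in the deterministic network ($\epsilon=0$)}

We first describe the cycles whose persistence is in question. Define
\[
f(\zeta)=-\zeta^3+(1+\kappa^2)\zeta+\kappa .
\]
This cubic vanishes at $\chi_+$ and $\chi_-$, with respective slopes
\[
f_+=\frac{3p-2}{p(1-p)},\qquad f_-=\frac{1-3p}{p(1-p)} .
\]

\begin{Theorem}\label{thm:cycles}
Fix $1<a\le2\alpha/(\alpha-1)$ and $0<p<1$, and let $\epsilon=0$. For large $n$, each pattern $\chi$ with proportion $p$ carries a periodic orbit $\Gamma_\chi$, of period $\delta T(r_*)+O(\delta^2)$, on which
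\[
w=0,\qquad u=0,\qquad (r,s)=(r_*,s_*)+O(\delta).
\]
Its Floquet exponent for zero-sum perturbations within $I_\pm$ is $\Lambda f_\pm/n+O(n^{-3/2})$. If $a\ne a_c$ and $p\ne1/3,2/3$, then for large $n$ the orbit is exponentially stable when
\begin{equation}\label{eq:stable}
1<a<a_c\quad\text{and}\quad 1/3<p<2/3,
\end{equation}
and it is unstable otherwise.
\end{Theorem}

\begin{proof}
The set $w=u=0$ is invariant by symmetry. On it, \eqref{eq:map} is a planar map $Y\mapsto Y+\delta(F(Y)+O(\delta))$, with the error bounded in $C^1$, and $F(r_*,s_*)=0$. By Lemma \ref{lem:averages}, the Jacobian $J$ of $F$ at this zero has $J_{11}<0$, $J_{12}>0$, $J_{21}<0$ and $J_{22}=0$. Its eigenvalues therefore have negative real parts. The inverse function theorem gives a fixed point within $O(\delta)$, which attracts in the plane.

The variational equation acts as a scalar on the zero-sum vectors supported in each of $E$, $I_+$ and $I_-$. On $E$, the multiplier is $1-\delta T(1+b/a)+O(\delta^2)$. The derivative of $\Pi_u\zeta^3$ at $u=0$ is multiplication by $3\chi^2-1-\kappa^2$. So the multiplier on $I_\pm$ is $1+\delta^3T\Lambda f_\pm+O(\delta^4)$, which gives the exponents. Since $f_++f_-<0$, the numbers $\Lambda f_\pm$ are both negative exactly when \eqref{eq:stable} holds.
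\end{proof}

\section{A reduced-order model: one cubic equation per cell}

In this section we assume \eqref{eq:stable} and choose $\chi$ independently of $A$. We show that the fixed point problem for \eqref{eq:map} separates into a scalar equation for each inhibitory cell.

The critical points of $f$ are $\pm\zeta_0$, where $\zeta_0=\sqrt{(1+\kappa^2)/3}$. Define
\[
q_i=\sgn(\chi_i)\,\zeta_i-\zeta_0,\qquad h_i=2\zeta_0^3+\sgn(\chi_i)\,\kappa,\qquad \psi(q)=q^2(q+3\zeta_0).
\]
We call $q_i$ the \emph{margin} of cell $i$. These definitions give
\begin{equation}\label{eq:fold}
\sgn(\chi_i)f(\zeta_i)=h_i-\psi(q_i).
\end{equation}
On $\Gamma_\chi$ all margins are positive, because $f_\pm<0$, and $\psi(q_i)=h_i$. Hence
\[
h:=\min_ih_i=2\Bigl(\frac{1+\kappa^2}3\Bigr)^{3/2}-|\kappa|>0 .
\]
Finally, put
\[
\eta=\frac\theta{a\Lambda},\qquad \eta_c=\frac h{\sqrt{2\log n}},\qquad Z_i=-\sgn(\chi_i)(B\chi)_i\quad(i\in I).
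\]
The $Z_i$ are independent centered Gaussians of variance $1-\chi_i^2/n$. By the Gaussian tail estimates, with high probability
\begin{equation}\label{eq:extremes}
\max_{I_+}Z_i,\ \max_{I_-}Z_i,\ |Z|_\infty=(1+o(1))\sqrt{2\log n},\qquad \#\{i:Z_i\ge0.85\sqrt{2\log n}\}\le n^{1/3}.
\end{equation}

Choose $\nu\in(0,\zeta_0)$ with $\psi(2\nu)<h/100$, and then $M_0>1+\zeta_0$ with $\psi(M_0-1-\zeta_0)>3\max_ih_i$. Let $\mathcal N(\zeta)=\{i:q_i<\nu\}$. For a small constant $c_0$, call a state \emph{admissible} if
\begin{equation}\label{eq:admissible}
|r-r_*|+|s-s_*|+|w|_\infty+\|u\|\le c_0,\quad |\zeta|_\infty\le M_0,\quad \#\mathcal N(\zeta)\le n^{1/3},\quad \min_iq_i\ge-\nu .
\end{equation}
The admissible states form a compact set. Lemma \ref{lem:map} applies on it when $\eta\le1.1\eta_c$ and $n$ is large.

\begin{Lemma}\label{lem:cubic}
If $c_0$ is small enough, then with high probability, for all $0\le\eta\le1.1\eta_c$, every admissible fixed point of the return map satisfies
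\begin{gather}
|r-r_*|+|s-s_*|+|w|_\infty+\|u\|\le C\eta_c,\label{eq:close}\\
\max_{i\in I}\bigl|\psi(q_i)-h_i+\eta Z_i\bigr|\le C\eta_c .\label{eq:cubic}
\end{gather}
\end{Lemma}

\begin{proof}
\emph{Step 1: mean-square estimates.} At a fixed point, the first three lines of \eqref{eq:map} give
\[
\|w\|\le C\delta,\qquad |w|_\infty\le C\eta_c,\qquad r=r_*+O(\delta),\qquad s^2(1+\|u\|^2)=s_*^2+O(\delta).
\]
Set $\hat\eta=\eta(1+\|u\|^2)$. The last line then becomes $\Pi_u(-\zeta^3+\hat\eta B\zeta)=R$, with $\|R\|\le C\delta$ and $|R|_\infty\le C\eta_c$. Here the discarded terms containing $B$ have norm $O(\theta\delta)$, and hence maximum norm $O(\theta)$. Writing out $\Pi_u$, we obtain
\begin{equation}\label{eq:static}
f(\zeta_l)+\lambda_0+\lambda_1\zeta_l+\hat\eta(B\zeta)_l=R_l\qquad(l\in I),
\end{equation}
with scalars satisfying $|\lambda_0|+|\lambda_1|\le C(\|u\|+\eta_c)$.

On the admissible range of $\zeta_l$, the only zero of $f$ is $\chi_l$, and the slope there is negative. Hence $u_lf(\zeta_l)\le-cu_l^2$. Pairing \eqref{eq:static} with $u$, which is orthogonal to $\one$ and $\chi$, gives
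\[
(c-|\lambda_1|)\|u\|^2\le C\eta_c\|u\| .
\]
For small $c_0$ this proves \eqref{eq:close}. Consequently $|\lambda_0|,|\lambda_1|,\hat\eta,\|u\|\le C_1\eta_c$ for a constant $C_1$.

\emph{Step 2: $|Bu|_\infty\le C$ on $I$.} The difficulty is that $u$ depends on $B$, and need not be unique when some margins are small. We therefore bound all possible $u$ together.

Round $(\lambda_0,\lambda_1,\hat\eta)$ to the grid $\delta\mathbb Z^3$. Equation \eqref{eq:static} still holds with $|R|_2\le C_2$, and only $O(n^{3/2})$ grid points occur. Fix one of them and a cell $i$. Condition on all rows of $B$ except the row $B_i$, and assume that they form a matrix of norm at most $L$. Let $\mathcal Z$ be the set of $\zeta\in\R^I$ with
\[
|\zeta|_\infty\le M_0,\qquad \|\zeta-\chi\|\le C_1\eta_c,\qquad \#\mathcal N(\zeta)\le n^{1/3},
\]
that satisfy the equations \eqref{eq:static} for $l\ne i$ with Euclidean error at most $C_2$. This set does not depend on $B_i$.

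Take $\zeta,\tilde\zeta\in\mathcal Z$, and put $\Delta=\zeta-\tilde\zeta$ and $S=\mathcal N(\zeta)\cup\mathcal N(\tilde\zeta)\cup\{i\}$. For $l\notin S$, \eqref{eq:fold} gives $|f(\zeta_l)-f(\tilde\zeta_l)|\ge6\zeta_0\nu|\Delta_l|$. Subtracting the equations yields $6\zeta_0\nu|\Delta_{I\setminus S}|_2\le C\eta_c|\Delta|_2+2C_2$. Since $\eta_c\to0$,
\[
|\Delta|_2\le2|\Delta_S|_2+C .
\]
So $\mathcal Z$ has Euclidean diameter at most $Cn^{1/6}$. Classify its elements by the set $\mathcal N(\zeta)$ and by their values on $\mathcal N(\zeta)\cup\{i\}$, rounded to multiples of $\delta$. There are at most $\exp(Cn^{1/3}\log n)$ classes, and each has diameter at most $C$.

If $\mathcal Z$ is nonempty, choose a base point $\zeta^0\in\mathcal Z$ and a representative $\zeta^1$ of each class. For $\zeta$ in the class of $\zeta^1$,
\[
B_i(\zeta-\chi)=B_i(\zeta^0-\chi)+B_i(\zeta^1-\zeta^0)+B_i(\zeta-\zeta^1).
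\]
The first term is Gaussian with variance at most $C/\log n$. It is bounded by a constant except with probability $n^{-4}$. The second is Gaussian with variance at most $Cn^{-2/3}$. It is at most $1$ in absolute value for every class, except with probability $\exp(Cn^{1/3}\log n-cn^{2/3})$. The third is bounded by $CL$ when $\|B\|\le L$. A union bound over cells and grid points completes this step.

\emph{Step 3: conclusion.} In \eqref{eq:static} write $B\zeta=B\chi+Bu$. Steps 1 and 2 and \eqref{eq:extremes} give $f(\zeta_i)+\eta(B\chi)_i=O(\eta_c)$, uniformly in $i$. By \eqref{eq:fold}, this is \eqref{eq:cubic}.
\end{proof}

\section{Limits of persistence in random networks ($\epsilon>0$)}

\subsection{The threshold for continuation}

For a given $A$, a \emph{continuation of $\Gamma_\chi$ to $\epsilon_1$} is a continuous map $\epsilon\mapsto(y_\epsilon,t_\epsilon)\in\R^N\times(0,\infty)$ on $[0,\epsilon_1]$ such that the solution through $y_\epsilon$ has period $t_\epsilon$. We require that $y_0\in\Gamma_\chi$ and that $t_0$ is its least period.

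\begin{Theorem}\label{thm:threshold}
Fix $a$ and $p$ satisfying \eqref{eq:stable}, and let $\chi$ be a pattern with proportion $p$, chosen independently of $A$. Put
\begin{equation}\label{eq:epsc}
\epsilon_c=\frac{\alpha\mu_E}{\sigma_I}\cdot\frac{\Lambda\,h}{n^{3/2}\sqrt{2\log n}} .
\end{equation}
For every fixed $\gamma\in(0,1)$, with high probability:
\begin{enumerate}
\item $\Gamma_\chi$ has a continuation to $(1-\gamma)\epsilon_c$ consisting of exponentially stable periodic orbits;
\item $\Gamma_\chi$ has no continuation to $(1+\gamma)\epsilon_c$, stable or otherwise.
\end{enumerate}
\end{Theorem}

\begin{proof}
We may assume $\gamma\le0.1$. Note that $\epsilon/\epsilon_c=\eta/\eta_c$. We work on the event where \eqref{eq:extremes} and Lemma \ref{lem:cubic} hold.

Consider an admissible fixed point with $\eta\le1.1\eta_c$. By \eqref{eq:close}, the first inequality in \eqref{eq:admissible} is strict. By \eqref{eq:cubic}, $\psi(q_i)\le3\max_lh_l$, so $|\zeta|_\infty\le M_0-1$. If $q_i\le2\nu$, then \eqref{eq:cubic} gives $\eta Z_i\ge0.98h$, and hence $Z_i\ge0.85\sqrt{2\log n}$. There are at most $n^{1/3}$ such cells. Thus the first three conditions in \eqref{eq:admissible} hold in a whole neighborhood of the fixed point. A continuous branch of fixed points can therefore lose admissibility only where some margin equals $-\nu$.

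\emph{Part 1.} Let $\eta\le(1-\gamma)\eta_c$. Then \eqref{eq:cubic} gives $\psi(q_i)\ge\gamma h/2$. So at an admissible fixed point with nonnegative margins, all margins exceed a positive constant depending on $\gamma$.

We claim that such a point is attracting. Split the variables into $(r,s,w)$ and $u$. Differentiate \eqref{eq:map}, and use \eqref{eq:close} and $\Pi_0\chi^3=0$. The derivative of the return map is
\[
\mathrm{Id}+\mathsf D(\mathsf A+o(1)),\qquad \mathsf D=\diag(\delta,\delta^3),\qquad
\mathsf A=\diag\bigl(J,\ -T(1+b/a)\,\mathrm{Id},\ T\Lambda\,\mathcal C\bigr).
\]
Here $T=T(r_*)$, $J$ is the planar matrix in the proof of Theorem \ref{thm:cycles}, and $o(1)$ is in operator norm. The operator $\mathcal C$ is the compression of $\diag(3\zeta_0^2-3\zeta_i^2)$ to $\{\one,\chi\}^\perp$, so it is uniformly negative definite. Choose an inner product on the $(r,s)$-plane in which the symmetric part of $J$ is negative definite. The derivative then changes the positive quadratic form $\av{\mathsf D^{-1}X,X}$ by
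\[
2\av{(\mathsf A+o(1))X,X}+O(\delta)\|X\|^2<0\qquad(X\ne0).
\]
Its spectral radius is therefore less than one.

Starting at $\Gamma_\chi$, the implicit function theorem produces a branch of such fixed points. Its margins cannot reach zero, so it stays admissible. At the end of any subinterval of $[0,(1-\gamma)\eta_c]$, compactness gives a limiting fixed point of the same kind. The implicit function theorem at that point extends the branch. This proves Part 1.

\emph{Part 2.} Suppose that a continuation to $(1+\gamma)\epsilon_c$ exists. The flow is transverse to the section and the period varies continuously. So the continuation defines a continuous branch of fixed points of the return map, up to and slightly beyond any parameter at which that branch is still admissible.

Suppose that a margin first reaches $-\nu$ at $\eta_2$, say for cell $i$. Then $q_i=0$ at some $\eta_1<\eta_2$. By \eqref{eq:cubic}, $\eta_1Z_i=h_i+o(1)$, and in particular $Z_i>0$. Applying \eqref{eq:cubic} at $\eta_2$ gives
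\[
\psi(-\nu)=h_i-\eta_2Z_i+o(1)\le o(1).
\]
This is impossible because $\psi(-\nu)$ is a positive constant.

The branch is therefore admissible at $\eta=(1+\gamma)\eta_c$. In a cluster with $h_i=h$, take the cell with the largest $Z_i$. Then \eqref{eq:extremes} and \eqref{eq:cubic} give $0\le\psi(q_i)=-\gamma h+o(1)$, a contradiction.
\end{proof}

\noindent\textbf{Example 1}: For equal clusters, $\kappa=0$ and $h=2/3^{3/2}$. The largest network simulated with disorder in \cite{BKS} has $N=200$, $\alpha=4$, $\mu_E=0.7$, $\sigma_I^2=2.5$ and $g=6$. These values give $a\approx1.19$ and $\Lambda\approx0.24$, and \eqref{eq:epsc} evaluates to about $2\times10^{-4}$. This number only indicates the scale, since Theorem \ref{thm:threshold} is asymptotic.

\subsection{Approximate clusters}

The obstruction in Theorem \ref{thm:threshold} comes from the few cells with extreme $Z_i$, which could simply join the other cluster. We now allow any division of the cells, and ask for clustering only in mean square. For a pattern $\chi$, let $\mathcal T_{\beta,M}(\chi)$ be the set of states with
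\[
|m|\le M,\qquad \frac1n\sum_i\xi_i^6\le M,\qquad s=\av{\chi,z}\ge\frac1M,\qquad \|w\|+\|z-s\chi\|\le\beta s .
\]
The first three conditions bound the amplitude, spread and separation on the scales of $\Gamma_\chi$. The last says that the width of the clusters is at most a fraction $\beta$ of $s$. For any $\beta>0$, and for $M$ and $n$ large, this set contains the cycle of Theorem \ref{thm:cycles} and its continuation in Theorem \ref{thm:threshold}.

\begin{Theorem}\label{thm:melt}
There is $\beta>0$, depending only on $\alpha$ and $\sigma_E/\sigma_I$, with the following property. For every fixed $a>0$ and $M>1$ there is $C$ such that, with high probability, simultaneously for all $\epsilon\ge CN^{-3/2}$ and all patterns $\chi$, no solution remains in $\mathcal T_{\beta,M}(\chi)$ throughout a time interval longer than $C/(\epsilon\sqrt N)$.
\end{Theorem}

\begin{proof}
\emph{Step 1: the disorder points away from every pattern.} Let $W=c_1\chi+c_2\one_I+c_3\one_E$, where $(c_1,c_2,c_3)$ is a unit vector. The entries $(BW)_i$, $i\in I$, are independent Gaussians with variances
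\[
c_1^2+c_2^2+c_3^2\alpha\sigma_E^2/\sigma_I^2-W_i^2/n .
\]
Since $\sum_IW_i^2\le n$, all but a bounded number of these variances exceed a positive constant. Bounding the Gaussian density by its maximum shows that, for small $\tau$, the vector $BW$ lies within $\|\cdot\|$-distance $\tau$ of $\mathrm{span}(\one,\chi)$ with probability at most $(C\tau)^{n-C}$.

Fix $\tau$ with $C\tau<1/4$. Take a union bound over the fewer than $2^n$ patterns and over a sufficiently fine finite net of unit vectors. Together with $\|B\|\le L$, this shows that with high probability the five vectors
\[
\one,\quad \chi,\quad B\chi,\quad B\one_I,\quad B\one_E\qquad\text{in }\R^I
\]
have Gram matrix bounded below, uniformly in $\chi$. Let $\ell_1,\ell_2$ be the linear functionals of least norm that equal $1$ on $\chi$ and on $B\chi$ respectively, and vanish on the other four vectors. Their norms are bounded in terms of $\alpha$ and $\sigma_E/\sigma_I$ alone. We may also assume that $n^{-1}\sum_i(B\one)_i^4\le C$, since this holds with high probability.

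\emph{Step 2: a quantity that drifts.} On $\mathcal T_{\beta,M}(\chi)$ define
\[
\mathcal L=\frac{\ell_2(z)}{\ell_1(z)},\qquad \ell=\frac{\ell_2-\mathcal L\,\ell_1}{\ell_1(z)} .
\]
With constants independent of $a$ and $M$, we have $\ell_1(z)=s(1+O(\beta))$, $\mathcal L=O(\beta)$ and $\ell(B(z+w))=1+O(\beta)$. Fix $\beta$ so that $\ell_1(z)\ge s/2$ and $\ell(B(z+w))\ge1/2$.

Now $\dot{\mathcal L}=\ell(\dot z)$, and $\ell$ annihilates $\one$, $z$, $B\one_I$ and $B\one_E$. Expand $\phi(y)$ about $m$ in the last equation of \eqref{eq:exact}. The sixth-moment bound controls the remainders in $\|\cdot\|$, and gives
\[
\dot{\mathcal L}=\delta\phi_2\,\mathcal Q+O(\delta^2)+\theta\delta^2\bigl(\phi_1\,\ell(B(z+w))+O(\delta)\bigr),\qquad \mathcal Q=\frac a2\,\ell(z^2).
\]
The function $\mathcal Q$ is bounded, and $\phi_1\ge\cosh^{-2}M$. For large $n$ it follows that
\begin{equation}\label{eq:drift}
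\dot{\mathcal L}\ge\delta\phi_2\,\mathcal Q+(c\theta-C)\delta^2 .
\end{equation}
If $\theta\delta\ge C_3$, for a sufficiently large constant $C_3$, this already gives $\dot{\mathcal L}\ge c\theta\delta^2/2$.

\emph{Step 3: removing the oscillating term.} Suppose that $\theta\delta\le C_3$. By \eqref{eq:exact}, the pair $(m,d)$ then satisfies \eqref{eq:fast} up to errors $O(\delta)$. Define a smooth odd function $\Psi$ by $\Psi(\sinh m)=\phi_2\cosh m$, and let
\[
\Phi(m,d)=-\frac1{2\omega}\int_0^\pi\Psi\bigl(r\cos(\vartheta+\vartheta_1)\bigr)\,d\vartheta_1 .
\]
The argument of $\Psi$ is linear in $(\sinh m,d)$, so $\Phi$ is smooth on the whole plane. Its derivative along \eqref{eq:fast} is $(\omega/\cosh m)\,\partial_\vartheta\Phi=\phi_2$. Hence $\delta\dot\Phi=\phi_2+O(\delta)$ along the true solution.

We also need $\dot{\mathcal Q}=O(1)$. The vector $B(\phi(y)-\phi_0\one)$ has norm $O(\delta)$, and so has bounded entries. Thus \eqref{eq:exact} gives
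\[
|\dot z_i|\le C\bigl(1+|\xi_i|+|(B\one)_i|\bigr).
\]
The moment bounds imply $\|\dot z\|+\|z\dot z\|\le C$, and therefore $|\dot{\mathcal Q}|\le C$. Combining this with \eqref{eq:drift},
\[
\frac d{dt}\bigl(\mathcal L-\delta^2\Phi\,\mathcal Q\bigr)\ge(c\theta-C)\delta^2 .
\]

In both cases, once $\theta$ exceeds a constant, a uniformly bounded function increases at rate at least $c\theta\delta^2/2$ while the solution remains in $\mathcal T_{\beta,M}(\chi)$. The theorem follows because $\theta$ is a constant multiple of $\epsilon N^{3/2}$, and $\theta\delta^2$ is a constant multiple of $\epsilon\sqrt N$.
\end{proof}

\section{Discussion}

We have found the disorder strength at which the stable two-cluster cycles $\Gamma_\chi$ of a large balanced network can no longer be continued. It is of order $N^{-3/2}(\log N)^{-1/2}$, and nearby approximate clusters are lost by order $N^{-3/2}$. These results do not contradict the simulations of \cite{BKS}, and they do not rule out oscillation of the population as a whole. They show that an oscillation at fixed $\epsilon>0$ and large $N$ is not a continuation of a given stable $\Gamma_\chi$, and does not stay close to any of these cycles on the scale of the cluster separation.

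\subsection*{Role of the strong mean coupling}

The exponent $3/2$ can be read off from \eqref{eq:map}. The mean coupling multiplies the variance of the inhibitory activities by $n$ before it enters the equation for the amplitude. A steady amplitude thus requires a cluster separation of order $n^{-1/2}$. At that scale the linear part of the sigmoid cannot change the shape of the population, and the quadratic part averages out. Only the cubic part holds each cluster together, at a rate of order $1/n$. The disorder acts at a rate of order $\epsilon\sqrt n$, and the two rates match at $\epsilon\sim n^{-3/2}$. The logarithm comes from the most strongly perturbed cell.

\subsection*{Relationship to other work}

The model, its two-cluster cycles and the question of their persistence come from \cite{BKS}. The closest later work is \cite{PB}. The condition that the cluster sizes differ by less than a factor of two appears there for the split equilibria near $g^*$, and such conditions are familiar from permutation-equivariant normal forms \cite{Elm}. Theorem \ref{thm:cycles} concerns the cycles at finite amplitude, where the additional boundary $a_c$ appears. Approximate cluster synchronization under small parameter mismatches has been studied by linearization \cite{SP}. Locating the end of the branch, as we do here, requires nonlinear estimates that are uniform in $N$.

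Our proofs adapt several standard methods. Lemma \ref{lem:map} is a form of higher-order averaging \cite{SVM}. Removing one row in Lemma \ref{lem:cubic} is the idea of the cavity method \cite{MPV}. The first step of Theorem \ref{thm:melt} combines a small-ball bound with a union bound, as in the study of invertibility of random matrices \cite{RV}. Equation \eqref{eq:static} resembles the equilibrium equation for the randomly coupled bistable units of \cite{SSA}, although here the bistability belongs to the averaged dynamics.

Other mechanisms produce coherent activity when the disorder is of order one \cite{dM,LS,HF}. In those mechanisms the mean coupling amplifies fluctuations created by the disorder. They require no clusters, and our results place no restriction on them.

\subsection*{Future directions}

Between the thresholds of Theorems \ref{thm:threshold} and \ref{thm:melt}, we expect stable cycles to exist after a few cells change cluster, but we have not proved this. Our continuation result also leaves out gains with $g/g^*\to1$, clusters containing a vanishing fraction of the cells, and the boundary cases of \eqref{eq:stable}. At $a=a_c$ the cubic term in \eqref{eq:map} vanishes, which suggests that the clusters there are more fragile still.

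\end{document}
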